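# Sizing Simulation Runs for Eligibility Sets: A Sharp Threshold via Least Favorable Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation model can be calibrated by keeping every parameter value whose simulated output is close to the real data. Bai et al. (2021) do this with Kolmogorov–Smirnov statistics on $K$ output features. They prove that the resulting eligibility set has asymptotic coverage $1-\alpha$ when the simulation size $n$ and the data size $N$ satisfy $n/N=\omega(\log^2K)$. We determine the simulation size that this set needs, including the constant. When $K\to\infty$ and $\log K=o(N)$, coverage holds for all feature distributions above

$$n^*=\frac{N\log K}{c_\alpha+\log^2K/(9N)},\qquad c_\alpha=\log\frac{-\log(1-\alpha)}{\alpha},$$

and fails below it. We also find the threshold when $\log K$ is proportional to $N$. The requirement is not monotone in $K$, and asymptotically $3N^{3/2}/(2\sqrt{c_\alpha})$ runs are necessary and sufficient for coverage uniformly in $K$. The main tool is a proof that independent features are asymptotically least favorable, in a range of $K$ that extends beyond Gaussian approximation.

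## 1. Introduction

Stochastic simulation models are often fitted to data observed only at the output level. Different parameter values may then produce the same output distribution, so a confidence region is a more suitable target than a point estimate. Bai et al. (2021) construct such a region, called the *eligibility set*. Their recommended version, the supremum of Kolmogorov–Smirnov statistics (SKS), extracts $K$ features from each of $N$ real and $n$ simulated outputs. It keeps a parameter value if every feature has Kolmogorov–Smirnov (KS) distance at most $q_{1-\alpha/K}/\sqrt N$ between the two samples. Here $q$ is the quantile function of the Kolmogorov distribution.

This radius makes no allowance for simulation noise, so $n$ must be large. Since $n$ runs are spent on every candidate value, the required size drives the cost of the method. The coverage guarantee of Bai et al. (2021, Theorems 7 and 8) asks for $n/N\to\infty$ when $K$ is fixed, and for $n/N=\omega(\log^2K)$ when $K\to\infty$. They give no converse.

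Our goal is to replace these conditions by a sharp one, for the same set and with no assumption on the dependence among features. The main result, Theorem 3, shows that the threshold is

$$n^*=\frac{N\log K}{c_\alpha+\log^2K/(9N)},\qquad c_\alpha=\log\frac{-\log(1-\alpha)}{\alpha}>0. \tag{1}$$

It applies whenever $K\to\infty$ and $\log K=o(N)$. The latter condition says exactly that the radius tends to zero. Theorem 4 treats exponentially many features, and Theorem 5 finds the smallest budget that works for all $K$. That budget has order $N^{3/2}$, whereas $N\log^2K$ approaches order $N^3$ as $\log K$ approaches order $N$.

Formula (1) balances three effects. To first order, simulation noise adds $(N/n)\log K$ to the logarithm of each feature's rejection probability. The tail of the KS statistic is lighter than its Brownian limit, which subtracts $\log^2K/(9N)$. Finally, no dependence structure makes the Bonferroni bound asymptotically tight in this range, which leaves a margin of $c_\alpha$. The last fact is the hardest to prove.

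### 1.1. Comparisons with Existing Approaches

First, one can avoid a condition on $n$ by enlarging the radius to a two-sample critical value, as in Bai et al. (2021, 2022). Wei and Dudley (2012) prove a two-sample Dvoretzky–Kiefer–Wolfowitz inequality for equal sample sizes, and they and Greene and Wellner (2016) conjecture versions for unequal sizes. An inequality of that form gives sufficiency of $n/N=\omega(\log K)$. It does not give necessity, the constant $c_\alpha$, or a budget free of $K$, and we do not use one.

Second, large deviations of the two-sample KS statistic are classical (Borovkov 1962, Abrahamson 1967, Siegmund 1982). Our Theorem 1 is a tool of this type, and its change of measure for a conditioned random walk follows Siegmund's method. We prove it because we need vanishing relative error uniformly in the ratio $n/N$.

Third, independence is least favorable for Gaussian vectors by the inequalities of Šidák (1967) and Royen (2014). Such comparisons can be transferred to sums by high-dimensional central limit theorems (see Chernozhukov et al. 2026). However, even for independent coordinates, Gaussian approximation can fail once $\log K$ reaches order $\sqrt N$ (Das and Lahiri 2020), which is where (1) is largest. The preprint arXiv:2612.50355 obtains a related one-sided comparison for maxima by using nearly independent blocks. Our Theorem 2 allows arbitrary dependence and applies Gaussian approximation to only a small fraction of the observations. Exposing the structure of extremes through a small independent perturbation is an idea used for Gaussian fields by Biskup and Louidor (2016), following Liggett (1978).

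Our results have two limitations. They are asymptotic, and lower-order terms may matter at moderate $N$ because $c_\alpha$ is small. They also treat the feature vectors as i.i.d., so the feature map should be fixed or trained on separate data. The guarantee that we improve is asymptotic and assumes i.i.d. features as well.

## 2. Calibration Framework

Let $X_1,\dots,X_N\in\mathbb R^K$ be the real feature vectors and $Y_1,\dots,Y_n\in\mathbb R^K$ those simulated at the true parameter $\theta_0$. All are independent with a common distribution $P$. Let $F_{N,k}$ and $G_{n,k}$ be the empirical distribution functions of their $k$-th components, and put $D_k=\|F_{N,k}-G_{n,k}\|$, where $\|\cdot\|$ is the supremum norm. The eligibility set of radius $\eta$ contains $\theta_0$ exactly when $\max_kD_k\le\eta$. We write

$$M=N+n,\qquad w=N/M,\qquad \nu=Nn/M,$$

so that $\min(N,n)/2\le\nu\le\min(N,n)$.

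For a standard Brownian bridge $BB$, let

$$Q(\lambda)=\mathbb P(\|BB\|>\lambda)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2\lambda^2},\qquad Q(q_{1-\alpha})=\alpha .$$

The level $\alpha\in(0,1)$ is fixed. Limits are taken along sequences in which $N,n,K,\eta$ and $P$ may all vary.

### 2.1. Worst-Case Coverage of Eligibility Sets

A black-box simulator reveals nothing in advance about $P$, so we study

$$\mathcal C(\eta)=\inf_P\mathbb P\Big(\max_{k\le K}D_k\le\eta\Big),\qquad \mathcal C_{N,n,K}=\mathcal C\big(q_{1-\alpha/K}/\sqrt N\big).$$

The second quantity is the guaranteed coverage of the SKS set. Let $p(\eta)$ be the value of $\mathbb P(D_1>\eta)$ for a continuous marginal. It depends only on $N$, $n$ and $\eta$.

**Lemma 1.** *The infimum defining $\mathcal C(\eta)$ may be restricted to distributions with uniform marginals on $[0,1]$. Moreover,*

$$1-Kp(\eta)\le\mathcal C(\eta)\le(1-p(\eta))^K .$$

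*Proof of Lemma 1.* Let $F_k$ be the $k$-th marginal distribution function. Using independent randomization at atoms, write $X_{i,k}=F_k^{-1}(U_{i,k})$ for i.i.d. vectors $U_i$ with uniform marginals, and treat the $Y_j$ in the same way. Since $X_{i,k}\le x$ if and only if $U_{i,k}\le F_k(x)$, passing to the uniform vectors cannot decrease any $D_k$. The lower bound is now the union bound. Independent uniform features give the upper bound. ∎

### 2.2. Type I Error: An Elementary Case

We begin with one feature. Let $U,U'$ be independent and uniform on $[0,1]$. For $w\in[0,1]$ and $0<\eta<1$, define

$$h(x)=\log\frac{\sinh(x/2)}{x/2},\qquad g(x)=xh(x),\qquad \varphi=g'',$$

$$\psi(w,t)=t\,\mathbb E\,\varphi\big(t((1-w)U+wU')\big),\qquad I(w,\eta)=\sup_{t\ge0}\{t\eta-\psi(w,t)\}.$$

For $r\ge0$, put $E(r,\eta)=I\big(\tfrac r{1+r},\eta\big)/(1+r)$. Then $\nu I(w,\eta)=N\,E(N/n,\eta)$ when $w=N/M$.

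**Lemma 2.**

*(a) $I$ is continuous on $[0,1]\times(0,1)$. Its supremum is attained, and every maximizer satisfies $\partial_t\psi(w,t)=\eta$. The maximizers stay in a compact subset of $(0,\infty)$ when $\eta$ stays in a compact subset of $(0,1)$.*

*(b) As $\eta\to0$, uniformly in $w$, the maximizer equals $\partial_\eta I=4\eta+O(\eta^3)$. Also $\partial_wI=O(\eta^4)$ and*

$$I(w,\eta)=2\eta^2+\tfrac49\big(1-w(1-w)\big)\eta^4+O(\eta^6). \tag{2}$$

*(c) $\psi(0,t)<t^2/8$ for $t>0$. The function $E(\cdot,\eta)$ is continuous and strictly decreasing, with $E(0,\eta)>2\eta^2$ and $E(r,\eta)\to0$ as $r\to\infty$.*

*Proof of Lemma 2.* With $z=x/2>0$, differentiation gives

$$\varphi(x)=\coth z-\frac1x-\frac{x}{4\sinh^2z},\qquad 4\sinh^2z\;\varphi'(x)=\frac{\sinh^2z}{z^2}+2z\coth z-3>0 .$$

Thus $\varphi$ increases strictly from $0$ to $1$ on $[0,\infty)$. It is real analytic, with $\varphi(x)=x/4-x^3/144+O(x^5)$. The variable $(1-w)U+wU'$ has mean $1/2$ and third moment $(1-w(1-w))/4$, so

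$$\psi(w,t)=\frac{t^2}8-\frac{1-w(1-w)}{576}\,t^4+O(t^6). \tag{3}$$

We also have $\psi(w,t)/t\ge\mathbb E\varphi(t\min(U,U'))$, and the right side increases strictly from $0$ to $1$. This confines the maximizers to a bounded interval, uniformly in $w$ and locally uniformly in $\eta<1$. Together with (3), it proves (a).

The interval shrinks to $\{0\}$ as $\eta\to0$, and $\psi(w,\cdot)$ is strictly convex near zero. The implicit function theorem, (3), and the envelope identities $\partial_\eta I=t$ and $\partial_wI=-\partial_w\psi$ give (b).

For (c), the product formula $h(t)=\sum_{j\ge1}\log(1+t^2/(4\pi^2j^2))$ gives

$$\psi(0,t)=h(t)+th'(t)<t^2/24+t^2/12=t^2/8 .$$

Taking $t=4\eta$ shows that $E(0,\eta)>2\eta^2$. Next,

$$E(r,\eta)=\sup_{s\ge0}s\big\{\eta-\mathbb E\varphi(s(U+rU'))\big\}.$$

The supremum is attained at some $s>0$, so strict monotonicity follows from that of $\varphi$. Continuity and the limit at infinity follow from (a). ∎

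**Theorem 1.**

*(a) There is an absolute constant $C$ such that $p(\eta)\le C\sqrt\nu\,e^{-\nu I(w,\eta)}$ for all $N$, $n$ and $0<\eta<1$.*

*(b) If $\eta\to0$ and $\nu\eta^2\to\infty$, then, with no restriction on $n/N$,*

$$p(\eta)=(2+o(1))\,e^{-\nu I(w,\eta)}.$$

The first term of (2) gives the Brownian approximation $2e^{-2\nu\eta^2}$. The second term is responsible for $\log^2K/(9N)$ in (1).

## 3. Feature Aggregation under Arbitrary Dependence

The two bounds in Lemma 1 differ when $Kp(\eta)$ is of constant order, which is the case that decides validity. The next theorem shows that the upper bound is the correct one.

**Theorem 2.** *If $\nu\to\infty$ and $\log K=o(\nu)$, then*

$$\sup_{\eta>0}\big|\mathcal C(\eta)-(1-p(\eta))^K\big|\to0 .$$

Thus no dependence among the features, positive or negative, is asymptotically worse than independence. For a fixed number of features, this already determines the coverage.

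**Corollary 1.** *If $K$ is fixed, $N\to\infty$ and $N/n\to r\in[0,\infty)$, then*

$$\mathcal C_{N,n,K}\to\Big(1-Q\big(q_{1-\alpha/K}/\sqrt{1+r}\big)\Big)^K .$$

*The limit is at least $1-\alpha$ if and only if $1+r\le\big(q_{1-\alpha/K}/q_{(1-\alpha)^{1/K}}\big)^2$.*

For fixed $K\ge2$ the last ratio exceeds one. A constant multiple of $N$ runs therefore suffices, in place of $n=\omega(N)$.

## 4. Required Simulation Size

### 4.1. Subexponentially Many Features

We now state the main result. Recall $n^*$ from (1), and note that $\exp(-\alpha e^{c_\alpha})=1-\alpha$.

**Theorem 3.** *Suppose that $K\to\infty$ and $\log K=o(N)$.*

*(a) If $\varrho=\limsup n^*/n<1$, then*

$$\liminf\mathcal C_{N,n,K}\ge\exp(-\alpha e^{\varrho c_\alpha})>1-\alpha .$$

*(b) If $\varrho=\liminf n^*/n\in(1,\infty]$, then*

$$\limsup\mathcal C_{N,n,K}\le\exp(-\alpha e^{\varrho c_\alpha})<1-\alpha ,$$

*and this failure occurs with independent continuous features.*

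*(c) If $(N/n)\log K\to x<\infty$ and $\log^2K/N\to y<\infty$, then*

$$\mathcal C_{N,n,K}\to\exp\big(-\alpha e^{x-y/9}\big).$$

When $\log K=o(\sqrt N)$, the threshold is $n/N\sim c_\alpha^{-1}\log K$, which is about $39.2\log K$ at $\alpha=0.05$. The exponent of $\log K$ thus drops from two to one. It cannot drop further, since in this range the coverage tends to zero if $n/N=o(\log K)$. When $\log K=\omega(\sqrt N)$, the threshold is $n\sim9N^2/\log K$, which decreases as features are added.

We have not changed the set, so the Type II error bound of Bai et al. (2021, Theorem 9) still applies at these simulation sizes.

### 4.2. Exponentially Many Features

For $0<y<2$, Lemma 2(c) gives a unique $r_y\in(0,\infty)$ with $E(r_y,\sqrt{y/2})=y$.

**Theorem 4.** *Suppose that $K\to\infty$.*

*(a) Let $(\log K)/N\to y\in(0,2)$. Then $\mathcal C_{N,n,K}\to1$ if $\limsup N/n<r_y$, and $\mathcal C_{N,n,K}\to0$ if $\liminf N/n>r_y$.*

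*(b) If $\liminf(\log K)/N>0$ and $n/N\to\infty$, then $\mathcal C_{N,n,K}\to1$.*

If $\liminf(\log K)/N>2$, the radius eventually exceeds one and every parameter value is eligible. Combining Theorems 3 and 4 gives a statement that contains Theorem 8 of Bai et al. (2021) and, like it, does not restrict $N$.

**Corollary 2.** *If $K\to\infty$ and $n/N=\omega\big(1+\min\{\log K,\,N/\log K\}\big)$, then*

$$\liminf\mathcal C_{N,n,K}\ge e^{-\alpha}>1-\alpha .$$

### 4.3. One Simulation Size for All Numbers of Features

A user may have to set the budget before choosing $K$. The next theorem gives the cost of doing so.

**Theorem 5.** *If $N\to\infty$ and $n/N^{3/2}\to\beta\in[0,\infty]$, then*

$$\inf_{K\ge1}\mathcal C_{N,n,K}\to\min\Big\{1-\alpha,\ \exp\big(-\alpha e^{9/(4\beta^2)}\big)\Big\},$$

*with the endpoint values defined by continuity. The limit equals $1-\alpha$ if and only if $\beta\ge3/(2\sqrt{c_\alpha})$.*

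At $\alpha=0.05$ the critical budget is about $9.39\,N^{3/2}$. The number of features that demands it has $\log K\sim3\sqrt{c_\alpha N}$.

## References

Abrahamson IG (1967) Exact Bahadur efficiencies for the Kolmogorov–Smirnov and Kuiper one- and two-sample statistics. *Ann. Math. Statist.* 38:1475–1490.

arXiv:2612.50355. Edgeworth expansions for high-dimensional maxima: Higher-order inference from pooled moments. Preprint.

Bai Y, Balch T, Chen H, Dervovic D, Lam H, Vyetrenko S (2021) Calibrating over-parametrized simulation models: A framework via eligibility set. arXiv:2105.12893.

Bai Y, Lam H, Balch T, Vyetrenko S (2022) Efficient calibration of multi-agent simulation models from output series with Bayesian optimization. *Proc. 3rd ACM Internat. Conf. on AI in Finance*. arXiv:2112.03874.

Biskup M, Louidor O (2016) Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.* 345:271–304.

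Borovkov AA (1962) On the two-sample problem. *Izv. Akad. Nauk SSSR Ser. Mat.* 26:605–624.

Chernozhukov V, Chetverikov D, Kato K, Koike Y (2026) Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Das D, Lahiri S (2020) Central limit theorem in high dimensions: The optimal bound on dimension growth rate. arXiv:2008.04389.

Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. (Springer).

Greene E, Wellner JA (2016) Finite sampling inequalities: An application to two-sample Kolmogorov–Smirnov statistics. *Stochastic Process. Appl.* 126:3701–3715.

Komlós J, Major P, Tusnády G (1975) An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32:111–131.

Liggett TM (1978) Random invariant measures for Markov chains, and independent particle systems. *Z. Wahrsch. Verw. Gebiete* 45:297–313.

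Pitman J (1997) Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77:279–303.

Royen T (2014) A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48:139–145.

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62:626–633.

Siegmund D (1982) Large deviations for boundary crossing probabilities. *Ann. Probab.* 10:581–588.

Slepian D (1962) The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41:463–501.

Wei F, Dudley RM (2012) Two-sample Dvoretzky–Kiefer–Wolfowitz inequalities. *Statist. Probab. Lett.* 82:636–644.

# Supplementary Materials

## EC.1. Proofs of Theorems

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Besides the Lindeberg and Donsker theorems and Bernstein's inequality, we use the following results. The positive constants $c,C$ in them are absolute.

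* **Local limit bound** (see Pitman 1997). If $V$ is binomial with mean $\mu$ and variance $s^2>0$, then $|s\,\mathbb P(V=i)-\Phi'((i-\mu)/s)|\le C/s$ for every integer $i$.

* **Strong approximation** (Komlós et al. 1975). One can couple $\ell$ independent uniform variables $U_i$ with a Brownian bridge so that, for all $z>0$,
$$\mathbb P\Big(\sup_{0\le x\le1}\Big|\sum_{i\le\ell}(1\{U_i\le x\}-x)-\sqrt\ell\,BB(x)\Big|>C\log\ell+z\Big)\le Ce^{-cz}.$$

* **Schilder's theorem for the bridge** (see Dembo and Zeitouni 1998). For closed $A\subset C[0,1]$, we have $\limsup_{s\downarrow0}s^2\log\mathbb P(sBB\in A)\le-\inf_A\mathcal J$. Here $\mathcal J(f)=\frac12\int_0^1 f'^2$ if $f$ is absolutely continuous with $f(0)=f(1)=0$, and $\mathcal J(f)=\infty$ otherwise. The sublevel sets of $\mathcal J$ are compact.

* **Gaussian comparisons.** Under a centered Gaussian law, closed symmetric convex sets satisfy $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$ (Royen 2014). Jointly Gaussian standard normal variables with nonnegative correlations satisfy $\mathbb P(\xi_k\le u_k\ \forall k)\ge\prod_k\Phi(u_k)$ (Slepian 1962).

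### Proof of Theorem 1

*Step 1: A change of measure.* Under $\mathbb P_v$, let $S_j$ be a random walk from zero with steps $1/N$ and $-1/n$, taken with probabilities $v$ and $1-v$. If $i$ of the first $j$ steps are upward, then $S_j=(i-jw)/\nu$. Given $S_M=0$, all orderings of $N$ upward and $n$ downward steps are equally likely. Hence

$$p(\eta)=\mathbb P_w\Big(\max_{j\le M}|S_j|>\eta\ \Big|\ S_M=0\Big).$$

Let $\tau=\min\{j:|S_j|>\eta\}$, $A=\{\tau<M,\ S_\tau>\eta\}$ and $p^\uparrow=\mathbb P_w(A\mid S_M=0)$. Exchanging the samples turns a downward first exit into an upward one, and $I(1-w,\eta)=I(w,\eta)$. It therefore suffices to prove (a) for $p^\uparrow$, and (b) for $p^\uparrow$ with the factor $1$ in place of $2$.

For $t>0$, put $a=(1-w)t$, $b=wt$ and

$$w_-=\frac{1-e^{-b}}{e^a-e^{-b}},\qquad w_+=e^aw_- .$$

Then $1-w_+=e^{-b}(1-w_-)$. Writing $\mathbb P_\pm=\mathbb P_{w_\pm}$, the likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ on the first $j$ steps is $e^{\nu tS_j}$. Direct substitution gives

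$$\log\frac{w_\pm}w=\pm\frac a2+h(b)-h(t),\qquad \log\frac{1-w_\pm}{1-w}=\mp\frac b2+h(a)-h(t). \tag{EC.1}$$

Since $0<h'<1/2$ on $(0,\infty)$, we have $w_-<w<w_+$.

On a path with $S_M=0$, the log likelihood ratio of $\mathbb P_w$ to $\mathbb P_-$ is

$$N\log\frac w{w_-}+n\log\frac{1-w}{1-w_-}=\frac Mt\big(g(t)-g(a)-g(b)\big)=\nu\psi(w,t). \tag{EC.2}$$

Here we used $Na=nb$ and $g(a+b)-g(a)-g(b)=ab\,\mathbb Eg''(aU+bU')$. Put $f(j,s)=\mathbb P_-(S_j=s)$. The Markov property at $\tau$ now gives

$$p^\uparrow=\frac{e^{\nu\psi(w,t)}\ \mathbb E_+\big[e^{-\nu tS_\tau}f(M-\tau,-S_\tau);A\big]}{\mathbb P_w(S_M=0)}. \tag{EC.3}$$

By Stirling's formula, the denominator is at least $c/\sqrt\nu$, and it is asymptotic to $(2\pi\nu)^{-1/2}$ as $\nu\to\infty$. Take $t$ to be a maximizer in $I(w,\eta)$. Since $f\le1$ and $S_\tau>\eta$ on $A$, part (a) follows.

*Step 2: The two drifts.* Put $\mu_\pm=|w_\pm-w|/\nu$, so that the walk has drift $\pm\mu_\pm$ under $\mathbb P_\pm$. Differentiating $w_-e^a+(1-w_-)e^{-b}=1$ gives

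$$\frac{dw_-}{dt}=-\frac{w_+-w}{e^a-e^{-b}}=-\frac{(w_+-w)\,w_-(1-w_-)}{w_+-w_-}.$$

Differentiating (EC.2) then gives $\partial_t\psi=M\mu_+\mu_-/(\mu_++\mu_-)$. At the maximizer, therefore,

$$\eta/\mu_++\eta/\mu_-=M. \tag{EC.4}$$

*Step 3: The prefactor.* Assume that $\eta\to0$ and $\nu\eta^2\to\infty$, so $t\sim4\eta$. Since $h(t)-h(b)=O(at)$, (EC.1) gives, uniformly in $w$,

$$M\mu_\pm\sim2\eta,\qquad Mw_\pm(1-w_\pm)\sim\nu .$$

Under $\mathbb P_+$, the process $\sqrt\nu\,(S_{\lfloor Mu\rfloor}-\lfloor Mu\rfloor\mu_+)$, $0\le u\le1$, has i.i.d. centered steps bounded by $\nu^{-1/2}$ and total variance tending to one. It converges to standard Brownian motion. As $\sqrt\nu\,\eta\to\infty$, we get $S_{\lfloor Mu\rfloor}/\eta\to2u$ uniformly in probability. Thus $\mathbb P_+(A)\to1$, $\tau/M\to1/2$ in probability, and

$$\xi:=\sqrt\nu\,(S_\tau-\tau\mu_+)\Rightarrow\xi_0\sim\mathcal N(0,1/2).$$

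On $A$ we have $0<S_\tau-\eta\le1/\nu$, so $e^{-\nu tS_\tau}=(1+O(t))e^{-\nu t\eta}$.

The quantity $f(M-\tau,-S_\tau)$ is the mass that the binomial distribution with parameters $j=M-\tau$ and $w_-$ puts on the integer $i=jw-\nu S_\tau$. Its variance is $\nu(1/2+o_P(1))$. By (EC.4),

$$\frac{i-jw_-}{\sqrt\nu}=\sqrt\nu\,(j\mu_--S_\tau)=\frac{\mu_-}{\mu_+}\,\xi+O(\nu^{-1/2}).$$

The local limit bound gives

$$\sqrt{2\pi\nu}\,f(M-\tau,-S_\tau)1_A\Rightarrow\sqrt2\,e^{-\xi_0^2},$$

and this limit has mean one.

It remains to check that the left side is uniformly bounded. For $j\ge M/4$, this follows from the local limit bound. For $j<M/4$, eventually $j\mu_-\le2\eta/3$, so $i\le jw_--\nu\eta/3$. A binomial mass function is nondecreasing on the integers up to its mean. Its value at $i$ is therefore at most $3/(\nu\eta)=o(\nu^{-1/2})$. The expectations converge, and (EC.3) proves (b). ∎

### Proof of Theorem 2

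Take any sequence of radii $\eta$ and distributions $P$ with uniform marginals, and write $p=p(\eta)$. By Lemma 1, it suffices to show that every subsequence has a further subsequence along which

$$\liminf\Big\{\mathbb P\big(\max_kD_k\le\eta\big)-(1-p)^K\Big\}\ge0 .$$

We may assume that $K$ is constant or tends to infinity. We have $D_k=\|Z_k\|$, where

$$Z_k(x)=\frac1N\sum_{i\le N}(1\{X_{i,k}\le x\}-x)-\frac1n\sum_{j\le n}(1\{Y_{j,k}\le x\}-x),\qquad 0\le x\le1 .$$

By Donsker's theorem, $\sqrt\nu Z_1\Rightarrow BB$ whenever $\nu\to\infty$.

Suppose first that $K$ is constant. Pass to a subsequence on which $P$ converges weakly and $\sqrt\nu\eta\to\lambda\in[0,\infty]$. The limit of $P$ has uniform marginals, so the bivariate distribution functions converge everywhere. By Lindeberg's theorem and tightness of each coordinate, $(\sqrt\nu Z_k)_{k\le K}$ converges to a jointly Gaussian family of Brownian bridges. Apply Royen's inequality on finite grids and let the grids become dense. The limiting coverage is then at least $(1-Q(\lambda))^K=\lim(1-p)^K$.

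Now let $K\to\infty$ and $Kp\to m\in[0,\infty]$. The case $m=0$ follows from the union bound. If $m=\infty$, then $(1-p)^K\to0$ and there is nothing to prove. So assume $0<m<\infty$.

Since $p\to0$, we have $\nu\eta^2\to\infty$. Theorem 1(b) gives $Kp(\tilde\eta)\to0$ for $\tilde\eta=((\log K)/\nu)^{1/4}$, so eventually $\eta<\tilde\eta$, and $\eta\to0$. Another application of Theorem 1(b) gives

$$2Ke^{-\nu I(w,\eta)}\to m,\qquad \log K\sim2\nu\eta^2. \tag{EC.5}$$

We must show that the lower limit of the coverage is at least $e^{-m}$.

Fix $\sigma>0$ and $H>0$, and put

$$\kappa=4\nu\eta,\qquad \varepsilon=\frac{\sigma^2}{\kappa\eta}.$$

Then $\varepsilon\to0$ and $\varepsilon\nu=\sigma^2/(4\eta^2)\to\infty$. Hold out the last $\lceil\varepsilon N\rceil$ real and the last $\lceil\varepsilon n\rceil$ simulated observations. Write $Z_k=B_k+R_k$, where $R_k$ collects the held-out terms. Let $\mathcal F$ be the $\sigma$-field generated by the retained observations. Define the gap

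$$\Delta_k=\kappa(\eta-\|B_k\|),$$

and call feature $k$ *critical* if $\Delta_k<H$. The law of $(B_k,R_k)$ depends on neither $k$ nor $P$.

*Step 1: The distribution of the gaps.* We claim that, for each real $u$,

$$K\,\mathbb P(\Delta_1<u)\to me^{u-\sigma^2/2}. \tag{EC.6}$$

Use primes for quantities computed from the retained samples. Then

$$\nu'=(1-\varepsilon)\nu+O(1),\qquad w'=w+O(1/\nu),\qquad \big|\|B_1\|-(1-\varepsilon)D_1'\big|\le1/\nu .$$

So $\{\Delta_1<u\}$ lies between the two events $\{D_1'>\eta'\}$ with

$$\eta'=\frac{\eta-u/\kappa\pm1/\nu}{1-\varepsilon}=\eta+\frac{\sigma^2-u+o(1)}\kappa .$$

By Lemma 2(b),

$$\nu'I(w',\eta')-\nu I(w,\eta)=(\nu'-\nu)I(w',\eta')+\nu\big(I(w',\eta')-I(w,\eta)\big)\to-\frac{\sigma^2}2+(\sigma^2-u).$$

Theorem 1(b) and (EC.5) now give (EC.6).

*Step 2: Critical features have a known shape.* Let $T(x)=2\min(x,1-x)$ and fix $0<\delta<1/4$. Call $k$ *regular* if $\|B_k-s_k\eta T\|\le\delta\eta$ for some $s_k\in\{-1,1\}$. This sign is then unique. We claim that

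$$K\,\mathbb P(\text{feature 1 is critical and not regular})\to0. \tag{EC.7}$$

Apply the strong approximation independently to the two retained samples of feature 1, with $z=(2/c)\log K$. Outside an event of probability $O(K^{-2})$,

$$\|B_1-vBB\|=O\big(\nu^{-1/2}+(\log K)/\nu\big)=o(\eta),\qquad v^2=\frac{N'}{N^2}+\frac{n'}{n^2}\sim\frac1\nu .$$

Fix $\gamma>0$. Outside that exceptional event, the event in (EC.7) eventually forces $(v/\eta)BB$ into the closed set

$$A_\gamma=\{f:\ \|f\|\ge1-\gamma,\ \ \|f-T\|\ge\delta/2,\ \ \|f+T\|\ge\delta/2\}.$$

If $\mathcal J(f)<\infty$ and $|f(x)|\ge1$, the Cauchy–Schwarz inequality gives $\mathcal J(f)\ge1/(2x(1-x))\ge2$. Equality throughout requires $f=\pm T$. By compactness of the sublevel sets, $\inf_{A_\gamma}\mathcal J>2$ for small $\gamma$. Schilder's theorem and (EC.5) prove (EC.7).

*Step 3: Regular features are almost nonnegatively correlated.* Let $\rho_{jk}$ be the correlation of $1\{X_{1,j}\le1/2\}$ and $1\{X_{1,k}\le1/2\}$. We claim that

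$$\mathbb P\big(\text{there are regular }j\ne k\text{ with }s_js_k\rho_{jk}\le-2\delta\big)\to0. \tag{EC.8}$$

Fix $j\ne k$ and signs $s,s'$ with $ss'\rho_{jk}\le-2\delta$. Regularity with these signs requires

$$sB_j(1/2)+s'B_k(1/2)\ge2(1-\delta)\eta .$$

The left side is a sum of independent centered terms bounded by $1/\nu$, with total variance at most $(1-2\delta)/(2\nu)$. By Bernstein's inequality, this event has probability at most

$$\exp\Big(-4\nu\eta^2\,\frac{(1-\delta)^2}{1-2\delta+4\eta/3}\Big).$$

This is $o(K^{-2})$, by (EC.5) and $(1-\delta)^2>1-2\delta$. A union bound over pairs and signs proves (EC.8).

Both (EC.7) and (EC.8) hold for every fixed $\delta$. From now on, let $\delta\to0$ slowly enough that both remain true and $\delta\kappa\eta\to\infty$.

*Step 4: Restoring the held-out observations.* Both held-out sample sizes tend to infinity, and $\kappa^2\varepsilon/\nu=4\sigma^2$. Hence $\kappa R_1\Rightarrow2\sigma BB$. Put $V=[1/2-2\delta,\,1/2+2\delta]$ and $\zeta_k=\kappa R_k(1/2)/\sigma$. Define

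$$e_k=\kappa\sup_{x\in V}|R_k(x)-R_k(1/2)|\quad\text{if }\|R_k\|\le\delta\eta,$$

and $e_k=\infty$ otherwise. The $e_k$ are independent of $\mathcal F$, have a common law, and tend to zero in probability.

Suppose that $\|f-s\eta T\|\le2\delta\eta$ for a sign $s$. Then $sf(1/2)\ge(1-2\delta)\eta$. On the other hand, $sf\le(1-2\delta)\eta$ outside $V$, and $-sf\le2\delta\eta$ everywhere. So $\|f\|=\sup_Vsf$. When $k$ is regular and $e_k<\infty$, this applies to both $B_k$ and $B_k+R_k$. Every regular $k$ therefore satisfies

$$\big|\kappa(D_k-\eta)-(\sigma s_k\zeta_k-\Delta_k)\big|\le e_k. \tag{EC.9}$$

Since $\zeta_1\Rightarrow\mathcal N(0,1)$, it follows that whenever feature 1 is regular,

$$\mathbb P(D_1>\eta\mid\mathcal F)\ge\bar\Phi(\Delta_1/\sigma)-o(1), \tag{EC.10}$$

with a deterministic error term.

Fix a positive integer $J$. Let $\Omega_J\in\mathcal F$ be the event that at most $J$ features are critical, all of them are regular, and each pair of them satisfies $s_js_k\rho_{jk}>-2\delta$. By (EC.6)–(EC.8) and Markov's inequality,

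$$\limsup\mathbb P(\Omega_J^c)\le me^H/J .$$

We claim that on $\Omega_J$, again with a deterministic error term,

$$\mathbb P(D_k\le\eta\text{ for all critical }k\mid\mathcal F)\ge\prod_{k\text{ critical}}\Phi(\Delta_k/\sigma)-o(1). \tag{EC.11}$$

Suppose not. Then some sequence of realizations of the retained data in $\Omega_J$ violates the inequality by a fixed positive amount. Along a subsequence:

* the number of critical features is constant;
* their gaps converge in $[-\infty,H]$;
* their matrix $(s_js_k\rho_{jk})$ converges to a correlation matrix $\Sigma$ with nonnegative entries.

No gap can tend to $-\infty$, since the product would then tend to zero. The held-out observations are independent of $\mathcal F$, and each contributes $O(\kappa/\nu)=O(\eta)$ to $\zeta_k$. By Lindeberg's theorem, the vector $(s_k\zeta_k)$ over the critical features converges to $\mathcal N(0,\Sigma)$. Now (EC.9) and Slepian's inequality contradict the assumed violation. This proves (EC.11).

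*Step 5: Averaging.* Put $y_k=\bar\Phi(\Delta_k/\sigma)1\{\Delta_k<H\}$. By (EC.6), the finite measures $K\,\mathbb P(\Delta_1\in du,\ \Delta_1<H)$ converge weakly to $me^{u-\sigma^2/2}1\{u<H\}\,du$. Hence

$$K\,\mathbb Ey_1\to m_H:=m\int_{-\infty}^He^{u-\sigma^2/2}\,\bar\Phi(u/\sigma)\,du .$$

For independent standard normal $\xi,\xi'$,

$$\int_{\mathbb R}e^u\bar\Phi(u/\sigma)\,du=\mathbb Ee^{\sigma\xi}=e^{\sigma^2/2},$$

$$\int_{\mathbb R}e^u\bar\Phi(u/\sigma)^2\,du=\mathbb Ee^{\sigma\min(\xi,\xi')}\le\mathbb Ee^{\sigma(\xi+\xi')/2}=e^{\sigma^2/4}.$$

Thus $m_H\uparrow m$ as $H\to\infty$, and $\limsup K\,\mathbb Ey_1^2\le me^{-\sigma^2/4}$.

By (EC.6), (EC.7) and (EC.10), the probability that some noncritical feature has $D_k>\eta$ is at most

$$Kp-K\,\mathbb P(D_1>\eta,\ \Delta_1<H)\le m-m_H+o(1).$$

The product in (EC.11) equals $\prod_{k\le K}(1-y_k)$. Since $0\le e^{-y}-(1-y)\le y^2/2$ on $[0,1]$, telescoping and Jensen's inequality give

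$$\mathbb E\prod_k(1-y_k)\ge\mathbb Ee^{-\sum_ky_k}-\tfrac12K\,\mathbb Ey_1^2\ge e^{-K\mathbb Ey_1}-\tfrac12K\,\mathbb Ey_1^2 .$$

Collecting these estimates,

$$\liminf\mathbb P\big(\max_kD_k\le\eta\big)\ge e^{-m}-\frac m2e^{-\sigma^2/4}-(m-m_H)-\frac{me^H}J .$$

Let $J\to\infty$, then $H\to\infty$, and finally $\sigma\to\infty$. ∎

### Proof of Corollary 1

For $\eta=q_{1-\alpha/K}/\sqrt N$, we have $\sqrt\nu\eta\to q_{1-\alpha/K}/\sqrt{1+r}$. Combine $\sqrt\nu D_1\Rightarrow\|BB\|$ with Theorem 2. The last assertion holds because $Q$ is strictly decreasing. ∎

In the remaining proofs we write

$$L=\log K,\qquad \lambda=q_{1-\alpha/K},\qquad \eta=\lambda/\sqrt N,\qquad r=N/n,\qquad p=p(\eta).$$

Then $\nu\eta^2=\lambda^2/(1+r)$. When $K\to\infty$, the series for $Q$ gives

$$2Ke^{-2\lambda^2}\to\alpha,\qquad 2\lambda^2\sim L. \tag{EC.12}$$

### Proof of Theorem 3

Here $\eta\to0$ and $n^*/N\to\infty$. By passing to subsequences, we may assume that $r$ is bounded away from zero or that $r\to0$.

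In the first case $n^*/n\to\infty$, so only (b) is relevant. By Lemma 1, it suffices to show that $Kp\to\infty$. After passing to a further subsequence, one of the following holds.

* $\nu\eta^2\to\infty$. Theorem 1(b) gives $\log(Kp)=L-(1+o(1))L/(1+r)+O(1)\to\infty$.
* $\nu\eta^2$ is bounded and $\nu\to\infty$. Then $p$ is bounded away from zero, since $\sqrt\nu D_1\Rightarrow\|BB\|$.
* $\nu$ is bounded, and hence so is $n$. For continuous data, $F_{N,1}-G_{n,1}$ has a jump of size $1/n$, so $D_1\ge1/(2n)$. Eventually $p=1$.

In the second case $\nu\sim N$ and $w\to0$, so Theorems 1(b) and 2 both apply. Put $\Lambda=2\lambda^2-\nu I(w,\eta)$. By (2) and (EC.12),

$$\Lambda=\frac{2\lambda^2r}{1+r}-(1+o(1))\frac{4\lambda^4}{9N}=(1+o(1))\,rL-(1+o(1))\frac{L^2}{9N}. \tag{EC.13}$$

Moreover $Kp=(\alpha+o(1))e^\Lambda$ and $p\to0$. Therefore

$$\mathcal C_{N,n,K}=(1-p)^K+o(1)=\exp(-\alpha e^\Lambda)+o(1). \tag{EC.14}$$

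This proves (c).

By (1), $rL=(n^*/n)\big(c_\alpha+L^2/(9N)\big)$. Hence

$$\Lambda=(1+o(1))\frac{n^*}n\,c_\alpha+\Big((1+o(1))\frac{n^*}n-1+o(1)\Big)\frac{L^2}{9N}.$$

Under the hypothesis of (a), the second term is eventually negative, so $\limsup\Lambda\le\varrho c_\alpha$. Under the hypothesis of (b), it is eventually positive, so $\liminf\Lambda\ge\varrho c_\alpha$. Both conclusions follow from (EC.14), since $(1-p)^K$ is the coverage for independent continuous features. ∎

### Proof of Theorem 4

(a) We have $\eta\to\eta_0=\sqrt{y/2}\in(0,1)$. Pass to a subsequence on which $r\to r_0\in[0,\infty]$.

If $r_0<r_y$, Theorem 1(a) and Lemma 2 give

$$\limsup N^{-1}\log(Kp)\le y-E(r_0,\eta_0)<0 .$$

Lemma 1 then gives $\mathcal C_{N,n,K}\to1$.

If $r_y<r_0<\infty$, fix $\eta_1\in(\eta_0,1)$ with $E(r_0,\eta_1)<y$. Use the notation of the proof of Theorem 1, with $t$ a maximizer for $I(w,\eta_1)$. By Lemma 2(a), $t$ stays in a compact subset of $(0,\infty)$, and $w_\pm$ stay in a compact subset of $(0,1)$.

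Put $j=\lfloor\eta_1/\mu_+\rfloor$ and $i=\lfloor jw_+\rfloor$. By (EC.4) at $\eta_1$ and the bound $\mu_\pm\le1/\nu$, both $j$ and $M-j$ have order $N$. The same identity gives

$$s:=\frac{i-jw}\nu=\eta_1+O(1/N),\qquad N-i=(M-j)w_-+O(1).$$

By the local limit bound, $\mathbb P_+(S_j=s)$ and $\mathbb P_-(S_{M-j}=-s)$ both have order $N^{-1/2}$. Eventually $s>\eta$, so (EC.2) and the change of measure give

$$p\ge\mathbb P_w(S_j=s,\ S_M=0)=e^{\nu\psi(w,t)-\nu ts}\,\mathbb P_+(S_j=s)\,\mathbb P_-(S_{M-j}=-s)=e^{-NE(r_0,\eta_1)+o(N)} .$$

Hence $Kp\to\infty$, and Lemma 1 gives $\mathcal C_{N,n,K}\to0$.

If $r_0=\infty$, fix any $\eta_1\in(\eta_0,1)$ and take uniform data. All simulated values exceed $\eta_1$ with probability $(1-\eta_1)^n=e^{-o(N)}$. Independently, $F_{N,1}(\eta_1)>\eta$ with probability tending to one. These two events imply $D_1>\eta$, so again $Kp\to\infty$.

(b) If $\eta\ge1$, then $p=0$. Along the remaining indices, $N>\lambda^2\to\infty$, the radius $\eta$ stays in a compact subset of $(0,1]$, and $w\to0$. Take $t=4\eta$ in the definition of $I$. By Lemma 2(c) and uniform continuity, there is $\gamma>0$ such that eventually

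$$\nu I(w,\eta)\ge N(1-w)\big(4\eta^2-\psi(w,4\eta)\big)\ge N(2\eta^2+\gamma)=2\lambda^2+\gamma N .$$

Theorem 1(a) and (EC.12) give $Kp=O(\sqrt Ne^{-\gamma N})\to0$. Lemma 1 completes the proof. ∎

### Proof of Corollary 2

Pass to a subsequence on which $L/N$ tends to zero or is bounded away from zero. In the first case, $n^*/N\le\min\{L/c_\alpha,\,9N/L\}$, so Theorem 3(a) applies with $\varrho=0$. In the second case, Theorem 4(b) applies. ∎

### Proof of Theorem 5

If $\beta=0$, choose $K$ with $L\sim\sqrt N$. Then $n^*/n\to\infty$, and Theorem 3(b) gives the limit zero.

Let $\beta\in(0,\infty]$, so that $r\to0$. Every sequence of values of $K$ has a subsequence of one of three types.

* If $K$ is constant, Corollary 1 gives the limit $(1-\alpha/K)^K\ge1-\alpha$, with equality for $K=1$.
* If $L/N$ is bounded away from zero, Theorem 4(b) gives the limit one.
* If $K\to\infty$ and $L=o(N)$, put $z=L/\sqrt N$. By (EC.13),
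$$\Lambda=\Big(\frac1\beta+o(1)\Big)z-\Big(\frac19+o(1)\Big)z^2\le\frac9{4\beta^2}+o(1).$$
By (EC.14), the lower limit of the coverage is at least $\exp(-\alpha e^{9/(4\beta^2)})$. For finite $\beta$, this value is attained by taking $z\to9/(2\beta)$. For $\beta=\infty$, it equals $e^{-\alpha}>1-\alpha$ and does not affect the minimum.

Together these cases give the stated limit. It equals $1-\alpha$ exactly when $9/(4\beta^2)\le c_\alpha$. ∎
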